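# Lower Bounds for Coordinate Descent Estimation of Sparse Gaussian Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aragam and Zhou (2015) estimate Gaussian Bayesian networks by concave penalized likelihood, using a warm-started coordinate descent algorithm called CCDr. Their theory concerns the best of many local optima. We show that no comparable theory holds for the estimates that the algorithm computes, even for faithful distributions with condition number below 25. First, there is a network with $p$ nodes and $3p-6$ edges on which, for fixed $p$ and $n\to\infty$, every consistent sequence of CCDr estimates has at least $\binom{p-3}{2}$ edges with probability tending to one. Second, for every $\delta>0$ there are networks of bounded degree on which the Kullback–Leibler error per node is at least of order $n^{-\delta}$, provided that $p\ge n^{10}$ and the regularization parameter exceeds a constant times $\sqrt{\log p/n}$. On the same networks, the global minimizer of the concave objective over graphs of bounded degree attains $\log p/n$. The lower bounds hold for paths started at the empty graph on any grid at least as fine as the original one. They cover every update order and tie-breaking rule, and the MCP, SCAD, $\ell_1$ and $\ell_0$ penalties.

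**Keywords:** Bayesian networks, coordinate descent, concave penalization, lower bounds, Ramanujan graphs

## 1. Introduction

A nonconvex estimator is useful to the extent that an algorithm can find it, or can find something with the same statistical properties. In sparse regression this is well understood. Under restricted eigenvalue conditions, suitable pathwise coordinate descent algorithms with concave penalties attain optimal rates (Zhao et al., 2018). It is natural to hope that the same is true for Bayesian networks.

Aragam and Zhou (2015) brought these techniques to Gaussian directed acyclic graphs (DAGs). For fixed dimension and under conditions on the penalty, they show that each ordering of the variables has a consistent local optimum, and that the best of these optima is a sparsest representation of the distribution. Their algorithm, CCDr, follows a regularization path from the empty graph and may reverse an edge whenever it visits one. Which optimum it approaches, and how it behaves when $p\gg n$, are examined there by simulation.

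We show that neither question has a favourable general answer. Our examples have the following properties:

- The distribution is faithful to a sparse DAG and is well conditioned.
- The algorithm fails for every labelling of the variables, update order and tie-breaking rule, even if these depend on the data.
- In fixed dimension, a consistent output must be nearly complete (Theorem 4). The number of edges is asymptotically the largest possible.
- In high dimensions, with bounded degree and regularization above the noise level, the exponent in the rate of convergence can be arbitrarily close to zero (Theorem 5).

The proof has two parts. We exhibit three variables that CCDr always orders incorrectly, and show that the error survives the addition of many weak edges. We then connect such triples so that no DAG containing these errors is both sparse and accurate.

Section 2 describes the algorithm and Section 3 constructs the networks. Section 4 states the results and discusses their assumptions. All proofs are in the Appendix.

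### 1.1 Related work

High-dimensional guarantees for global optima of penalized DAG scores were obtained by van de Geer and Bühlmann (2013) and Aragam et al. (2015). Deng et al. (2026) study concave penalties for generalized linear DAGs. On the algorithmic side, Deng et al. (2023) prove that a path-following scheme finds the global optimum for two variables. The closest positive result is that of Xu et al. (2024), who show that the objective value of an $\ell_0$ coordinate descent algorithm approaches the optimal value as $n\to\infty$. Convergence of values alone does not control the graph, since all orderings have the same likelihood and the penalty vanishes in the limit.

Large-sample structure learning is NP-hard for discrete distributions that need not be faithful (Chickering et al., 2004). This does not explain our examples. They are faithful, so greedy equivalence search is consistent for them in fixed dimension (Chickering, 2002).

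The closest lower bound is due to Zhang et al. (2017). They construct ill-conditioned regression designs on which local descent with a separable penalty has prediction error of order $n^{-1/2}$. We follow them in bounding the statistical error of what an algorithm computes. Here the failure comes from the orientation of edges. It persists at bounded condition number, and the rate can be far slower than $n^{-1/2}$. We know of no earlier lower bound of this kind for CCDr.

Several ingredients are borrowed. Our first network is a variant of the bipartite DAG studied by Uhler et al. (2013). The idea that a sparse, highly connected graph can force dense elimination goes back to Lipton et al. (1979). We use the graphs of Lubotzky et al. (1988), the signings of Marcus et al. (2015), and the classical dyadic bound on triangular truncation (Kwapień and Pełczyński, 1970).

## 2. Preliminaries

### 2.1 Background and notation

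We observe $n$ independent draws from $\mathcal N_p(0,\Sigma)$. The matrix of sample second moments is $\widehat\Sigma$, and $\widehat C$ is its rescaling to unit diagonal. We write $\|\cdot\|$ for the Euclidean and operator norms. The symbols $c,C$ denote positive absolute constants that may change between occurrences, and $A\ge1$ is a fixed, sufficiently large absolute constant. Put

$$\lambda_*=A\sqrt{\log p/n}.$$

A distribution is *faithful* to a DAG if its conditional independences are exactly those given by d-separation. That DAG is then a sparsest representation of it (Raskutti and Uhler, 2018).

For a DAG $G$ with $|G|$ edges, define

$$D(G)=\min_{\Sigma'}\ \mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big),$$

where the minimum is over Gaussian distributions that factorize according to $G$. A lower bound on $D(G)$ applies to any estimate with graph $G$, even after its weights are refitted.

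### 2.2 The algorithm

Dividing the parameters $\Phi$, $R=\mathrm{diag}(\rho_j)$ and $\lambda$ of Aragam and Zhou (2015, Section 5) by $\sqrt n$ gives the objective

$$Q=\sum_j\Big(-\log\rho_j+\tfrac12a_j^T\widehat Ca_j\Big)+\sum_{k\ne j}p_\lambda(|\varphi_{kj}|),\qquad a_j=\rho_je_j-\varphi_j .$$

Here $\varphi_j$ is column $j$ of $\Phi$, and $\varphi_{kj}\neq0$ represents the edge $k\to j$. The update of $\rho_j$ is

$$\rho_j\leftarrow\psi\Big(\sum_k\varphi_{kj}\widehat C_{kj}\Big),\qquad \psi(s)=\frac{s+\sqrt{s^2+4}}2. \tag{1}$$

The function $\psi$ is increasing and 1-Lipschitz, and $\psi(\rho-1/\rho)=\rho$ for $\rho>0$.

The minimizer of $Q$ in $\varphi_{kj}$ alone is $S_\lambda(t_{kj})$, where

$$t_{kj}=\rho_j\widehat C_{jk}-\sum_{i\ne k}\varphi_{ij}\widehat C_{ik}.$$

We assume only that the threshold function $S_\lambda$ is odd, preserves signs, and satisfies

$$(|t|-\lambda)_+\le |S_\lambda(t)|\le |t|\,1\{|t|>\lambda\}. \tag{2}$$

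This class (Rothman et al., 2009) covers the MCP with any $\gamma>1$, SCAD, $\ell_1$ and $\ell_0$.

A *visit* to the pair $\{k,j\}$ replaces $(\varphi_{kj},\varphi_{jk})$ by either $(S_\lambda(t_{kj}),0)$ or $(0,S_\lambda(t_{jk}))$, keeping the graph acyclic. When both directions are allowed, CCDr chooses the one with smaller $Q$. The gain from an edge increases strictly with $|t|$ beyond $\lambda$, so CCDr obeys the following rule. It is all that we use about the choice.

> **(R)** If the current graph has no directed path from $j$ to $k$, and $|t_{kj}|>|t_{jk}|$, then the result is $(S_\lambda(t_{kj}),0)$.

A *sweep* first updates every $\rho_j$. It then visits, once each and in any order, a set of pairs that includes all current edges. The sweep is *full* if it visits every pair.

A *run* starts at $\Phi=0$, $R=I$ and uses a grid

$$1=\lambda_0>\lambda_1>\dots>\lambda_L>0,\qquad \lambda_{i}-\lambda_{i+1}\le 1/16.$$

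At each grid value it performs one full sweep, followed by any number of further sweeps. Algorithm 2 of Aragam and Zhou, with its active sets and the 20-point linear grid of their experiments, is a run in this sense.

## 3. The Construction

### 3.1 Weakly coupled triples

The variables are partitioned into *blocks*. A block is either a single *mediator* or a *triple* $(x,y,z)$, consisting of two *exposures* $x,y$ and an *outcome* $z$. Let $\Sigma^\circ$ be block diagonal, with entry 1 for each mediator and

$$\begin{pmatrix}1&0.9&-0.05\\0.9&1&0.05\\-0.05&0.05&1\end{pmatrix}$$

for each triple. This matrix arises from the equations $X_y=0.9X_x+\text{noise}$ and $X_z=(X_y-X_x)/2+\text{noise}$. Its eigenvalues lie in $[0.094,1.9]$.

Our networks have the form

$$X=WX+X^\circ,\qquad X^\circ\sim\mathcal N(0,\Sigma^\circ),$$

where $W$ carries edges only from exposures to mediators and from mediators to outcomes. This is a Gaussian DAG model, with $W^3=0$ and

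$$\Sigma=(I-W)^{-1}\Sigma^\circ(I-W)^{-T}. \tag{3}$$

Because a sweep is sequential, the relevant size of a perturbation involves its triangular parts. For a symmetric matrix $E$, let $\|E\|_{[m]}$ be the largest operator norm of $(E_{k_ak_b}1\{a>b\})_{a,b}$ over all lists $k_1,k_2,\dots$ of at most $m$ distinct indices. We call $\Sigma$ *weakly coupled* if

$$\|\Sigma-\Sigma^\circ\|<10^{-5}\quad\text{and}\quad\|\Sigma-\Sigma^\circ\|_{[p]}<10^{-5}.$$

Its eigenvalues then lie in $[0.09,2]$, so its condition number is below 25.

### 3.2 One triple with many mediators

*Network I* has one triple and $r=p-3\ge2$ mediators. For each mediator $u$, set

$$W_{ux}=W_{uy}=\alpha/\sqrt r,\qquad W_{zu}=4\alpha/\sqrt r,$$

where $\alpha>0$ is a small absolute constant. The DAG has $3p-6$ edges.

### 3.3 A network of bounded degree

Let $d\ge6400$ be such that $d-1$ is a prime congruent to 1 modulo 4. Lubotzky et al. (1988) provide, for infinitely many $N$ divisible by 4, a connected $d$-regular bipartite graph $\Gamma$ with $N$ vertices on each side and the following properties. Its eigenvalues other than $\pm d$ have modulus at most $2\sqrt d$, and its girth is at least $\log_d(4N)$.

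Place a triple at each vertex on one side and a mediator at each vertex on the other, so that $p=4N$. Colour the edges red and blue so that the following holds.

> **(M)** For each colour and each set $Y$ of at least $N/8$ vertices on one side, fewer than $N/8$ vertices on the other side have fewer than $d/40$ neighbours of that colour in $Y$.

Every bipartite graph of maximum degree at most $d$ has a signing whose signed adjacency matrix has norm at most $2\sqrt d$ (Marcus et al., 2015). Choose such signs $\sigma$ for each colour separately.

*Network II* is defined as follows. For an edge of $\Gamma$ between $u$ and $(x,y,z)$, set

$$W_{ux}=W_{uy}=\sigma\varepsilon/\sqrt d\ \text{ if it is red},\qquad W_{zu}=\sigma\varepsilon/\sqrt d\ \text{ if it is blue}.$$

Here $\varepsilon=\varepsilon_0/\log d$, and $\varepsilon_0>0$ is a small absolute constant. The DAG has maximum degree at most $2d$, and $\|W\|\le5\varepsilon$.

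**Lemma 1.** *A colouring satisfying (M) exists. If $\alpha$ and $\varepsilon_0$ are small enough and $N\ge d^2$, then both networks are weakly coupled.*

## 4. Lower Bounds

### 4.1 Inverted orderings

Call an ordering of the variables *inverted* if, in every triple, the outcome precedes at least one exposure. Topological orders list parents before children.

**Theorem 2.** *Let $\Sigma$ be weakly coupled. With probability at least $1-e^{-cn}$, the following holds simultaneously for all runs. After every sweep with $\lambda\ge\lambda_*$, the graph has an inverted topological order and in-degree at most $3\lambda^{-2}$. If $n\ge A^2p\log p$, this holds for all $\lambda>0$.*

The mechanism is simple. The edge between the exposures enters first, and its head acquires a large $\rho$. This makes the head the more attractive endpoint for the next edge, which therefore points from the outcome to an exposure. The main work is to show that later updates cannot undo this choice.

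The next result is independent of the algorithm. Given an ordering, let $V_j$ consist of $j$ and its predecessors, and set

$$g^j=(\Sigma_{V_jV_j})^{-1}e_j .$$

The coefficient of $X_i$ in the regression of $X_j$ on its predecessors is $-g^j_i/g^j_j$.

**Proposition 3.** *Let $G$ be a DAG with an inverted topological order.*

*(a) In Network I, $|g^j_i|\ge c/p$ whenever the mediator $i$ precedes the mediator $j$. Moreover,*

$$D(G)\ge \frac{c}{p^2}\left(\binom{p-3}2-|G|\right)_+. \tag{4}$$

*(b) In Network II, let $k\ge1$ be an integer. If $\Gamma$ has girth at least $4k+6$ and $G$ has in-degree at most $d^{k/2}/2$, then*

$$D(G)\ge p\,(c\varepsilon)^{2k+2}.$$

In an inverted order, every initial segment either contains the outcome of a given triple or omits one of its exposures. Thus the triple transmits dependence between mediators, either as a conditioned collider or as an omitted common cause.

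### 4.2 The main results

Call an estimate *$\theta$-stationary* if it results from a full sweep that left the graph unchanged and moved no edge weight by more than $\theta$.

**Theorem 4.** *For every $p\ge5$ there is a Gaussian distribution, faithful to a DAG with $3p-6$ edges and with condition number below 25, for which the following hold.*

1. *If $n\ge A^2p\log p$, then with probability at least $1-e^{-cn}$, the graph after every sweep of every run satisfies (4).*
2. *Fix $p$ and let $n\to\infty$, $\lambda_n\to0$ and $\theta_n\to0$. With probability tending to one, every $\theta_n$-stationary estimate that a run produces at $\lambda_n$ has at least $\binom{p-3}2$ edges.*

By the first part, any consistent sequence of estimates taken from runs has at least $\binom{p-3}2$ edges with probability tending to one, however it is tuned. No DAG has more than $\binom p2$ edges, so this bound is asymptotically sharp in $p$, including its constant.

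**Theorem 5.** *For every $\delta>0$ there are constants $\Delta,c_\delta>0$ such that, for infinitely many $p$, there is a Gaussian distribution with the following properties. It has condition number below 25, and it is faithful to a DAG of maximum degree at most $\Delta$ whose edge weights have modulus at least $c_\delta$. Furthermore:*

1. *With probability at least $1-e^{-cn}$, in every run, the graph $G$ after every sweep with $\lambda\ge\max(\lambda_*,p^{-1/20})$ satisfies*
$$D(G)\ge c_\delta\,p\,\lambda^{2\delta}.$$
2. *Let the penalty be the MCP with fixed $\gamma$. There is a constant $C'=C'(\Delta,\gamma)$ such that, if $n\ge C'\log p$, the following holds with probability at least $1-1/p$. For every $\lambda\ge\lambda_*$, every global minimizer of $Q$ over DAGs of maximum degree at most $\Delta$ has Kullback–Leibler error at most $C'p\lambda^2$.*

Suppose that $C'\log p\le n\le p^{1/10}$. Then $\lambda_*\ge p^{-1/20}$, and the errors per node compare as follows:

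$$\text{CCDr at any }\lambda\ge\lambda_*:\ \ \Omega(n^{-\delta}),\qquad\quad \text{global minimizer at }\lambda_*:\ \ O(\log p/n).$$

### 4.3 Discussion of the assumptions

The hypotheses usually added to obtain positive results already hold in Theorem 5: faithfulness, bounded degree, bounded eigenvalues, and a lower bound on the true edge weights. Conditions imposed on the weights of *all* equivalent DAGs, such as that of van de Geer and Bühlmann (2013), are of a different kind, and we do not claim that they hold.

The degree constraint in the second part prevents the likelihood from being unbounded when $p>n$. It is unnecessary at the population level, where comparison with the true parameter immediately gives error at most $\gamma\Delta p\lambda^2/4$.

The results have three limitations. First, Theorem 5 says nothing about $\lambda<\max(\lambda_*,p^{-1/20})$. Second, the initialization and grid matter: we do not cover a start from another estimate, or a direct jump to a small $\lambda$. Third, the constants and the exponent in $p\ge n^{10}$ are far from optimized. The theorems delimit possible guarantees, and do not predict performance at the sizes used in published simulations.

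## 5. Conclusion

The guarantees available for the best optima of the concave penalized likelihood do not transfer to the CCDr path. In fixed dimension its consistent estimates can be nearly complete graphs. In high dimensions, with regularization above the noise level, no positive rate exponent holds across all degree bounds, even at bounded condition number.

Changing the threshold function within (2), refining the grid, or repeating the run with other update orders does not help. A general guarantee would need a different initialization, a coarser path, or moves that change more than one pair at a time. Searches over orderings, such as that of Ye et al. (2021), make such moves and are not covered by our lower bounds.

## Appendix

### A.1 Proof of Lemma 1

Colour the edges independently and uniformly. Let $Y,Z$ be sets of size $n_0=\lceil N/8\rceil$ on opposite sides. By the expander mixing lemma, the number of edges between them is at least

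$$n_0(d/8-2\sqrt d)\ge n_0d/10.$$

By Hoeffding's inequality, a given colour receives less than a quarter of these edges with probability at most $e^{-Nd/640}\le e^{-10N}$. There are at most $2\cdot4^N$ choices of sets and colour. Hence some colouring gives at least $n_0d/40$ edges of each colour between every such pair, which implies (M).

In Network I, $\|W\|_F^2=18\alpha^2$. By (3), $\|\Sigma-\Sigma^\circ\|_F\le C\alpha$, and the Frobenius norm dominates both norms in the definition of weak coupling.

In Network II, put $E=\Sigma-\Sigma^\circ$, so that $\|E\|\le C\varepsilon$. Fix an ordering. Bisect it $\lceil2\log_2d\rceil$ times, obtaining intervals of size at most $8N/d^2$. The part of the lower triangle created at one level of bisection consists of submatrices of $E$ with disjoint rows and disjoint columns. Its norm is therefore at most $\|E\|$.

It remains to bound the triangles within the intervals. Let $H$ be the adjacency matrix of $\Gamma$, and let $b(i)$ be the block containing $i$. Since $W^3=0$, equation (3) gives

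$$|E_{ik}|\le C\sum_{\ell=1}^4(\varepsilon/\sqrt d)^\ell\,(H^\ell)_{b(i)b(k)}.$$

The eigenvalues $\pm d$ contribute entries of modulus at most $d^\ell/N$ to $H^\ell$. Thus, for $\ell\le4$, a principal submatrix of $H^\ell$ of order at most $8N/d^2$ has norm at most

$$(2\sqrt d)^\ell+8d^{\ell-2}\le Cd^{\ell/2}.$$

Blocks have at most three elements. So the matrix $(|E_{ik}|)$ restricted to an interval has norm at most $C\varepsilon$, and the same bound holds for the triangular part of $E$ there. Altogether $\|E\|_{[p]}\le C\varepsilon\log d=C\varepsilon_0$. ∎

### A.2 Proof of Theorem 2

**Step 1: a uniform event.** The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for $\|\Sigma\|\le2$, $\|F\|_F\le1$ and $0<t\le1$,

$$P\big(|\mathrm{tr}\,F(\widehat\Sigma-\Sigma)|>t\big)\le2e^{-cnt^2}. \tag{5}$$

Fix a list of $m$ indices and two unit vectors. The corresponding bilinear form of the triangular part of $\widehat\Sigma-\Sigma$ has the form in (5), with $F$ a triangular part of their outer product.

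Take a union bound over at most $p^m$ lists and two $1/4$-nets of size at most $9^m$, and also over the diagonal entries. If $n\ge Cm\log p$, then with probability at least $1-e^{-cn}$,

$$\|\widehat\Sigma-\Sigma\|_{[m]}\le10^{-5},\qquad \max_j|\widehat\Sigma_{jj}-\Sigma_{jj}|\le10^{-5}.$$

Write $\widehat C=\Lambda\widehat\Sigma\Lambda$ with $\Lambda$ diagonal. On this event $|\Lambda_{ii}\Lambda_{kk}-1|\le3\cdot10^{-5}$. The off-diagonal absolute row sums of $\Sigma^\circ$ are at most $0.95$. Therefore

$$E:=\widehat C-\Sigma^\circ=\Lambda(\widehat\Sigma-\Sigma^\circ)\Lambda+(\Lambda\Sigma^\circ\Lambda-\Sigma^\circ)$$

satisfies

$$\|E\|_{[m]}\le\eta:=10^{-4}. \tag{6}$$

We take $m=\min(p,\lfloor6\lambda_*^{-2}\rfloor)$, or $m=p$ if $n\ge A^2p\log p$. (There is nothing to prove if $\lambda_*>1$.) In either case, (6) applies to all lists of at most $2\lambda^{-2}+4$ indices, for every $\lambda$ under consideration. The rest of the proof is deterministic.

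**Step 2: the invariants.** Fix a column $j$ and write $a=\rho_je_j-\varphi_j$. For $k\notin b(j)$, define $T_k$ as follows. If the current sweep has visited $\{k,j\}$ and left $\varphi_{kj}\neq0$, then $T_k$ is the value of $|t_{kj}|$ at that visit. Otherwise $T_k=0$. Let $T'$ be the final value of $T$ in the previous sweep, initially zero.

Every sweep visits all existing edges, so (2) gives $|a_k|\le\max(T_k,T'_k)$. Define

$$T_B=\max_{k\in B}T_k,\qquad \|T\|_*^2=\sum_{B\ne b(j)}T_B^2,$$

where $B$ ranges over blocks. We prove by induction over individual updates that, for every column,

- **(I)** the part of $a$ in $b(j)$ has squared norm at most 12;
- **(II)** $\|T\|_*\le1/2$ and $\|T'\|_*\le1/2$.

Invariant (I) follows from the explicit bounds in Steps 4 and 5, which are part of the same induction.

Under these invariants, $\|T\|^2$ and $\|T'\|^2$ are at most $3/4$. Their nonzero entries exceed $\lambda$, so each vector has at most $\lambda^{-2}$ of them. Also $\|a\|\le4$. Put

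$$\xi_k=\sum_{i\ne k}a_iE_{ik}.$$

Listing the support of $a$ with $k$ placed last, we obtain from (6) that

$$|\xi_k|\le4\eta=0.0004. \tag{7}$$

Thus each $t_{kj}$, and the argument of $\psi$ in (1), is within $0.0004$ of its value computed with $\Sigma^\circ$. In particular, no edge between different blocks can appear while $\lambda\ge1/32$, since the first such edge would have $|t_{kj}|=|\xi_k|$.

**Step 3: edges between blocks.** Consider a visit to $\{k_*,j\}$ with $k_*\notin b(j)$. Let $J$ be the union of $b(j)$, $\{k_*\}$, and the supports of $T$ and $T'$ before the visit. Then $|J|\le2\lambda^{-2}+4$.

List $J$ in order of visit during this sweep, placing $j$ and the indices not yet visited last. Let $L$ be the strictly lower triangular part of $E_{JJ}$. Let $a^{\rm old}$ be the value of $a$ just after the $\rho$ updates of this sweep. Let $a^{\rm new}$ contain the new values at indices visited before $k_*$, and zeros elsewhere. Both vectors have norm at most 4.

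For each $k\in J$ visited so far, including $k_*$, the value of $\xi_k$ *at the time of its visit* equals

$$(La^{\rm new}+L^Ta^{\rm old})_k.$$

By (6), these values form a vector of norm at most $8\eta$.

Now take $T$ after the visit. For $B\ne b(j)$, let $\xi_B$ be the largest modulus of these values over $k\in B$ with $T_k\ne0$, or zero if there is no such $k$. For $k\in B$ we have

$$t_{kj}=\sum_{i\in B\setminus\{k\}}a_i\Sigma^\circ_{ik}+\xi_k.$$

Hence $T_B\le0.95\max(T_B,T_B')+\xi_B$. Whichever term attains the maximum, this implies $T_B\le0.95\,T_B'+20\,\xi_B$. Consequently

$$\|T\|_*\le0.475+160\eta<1/2,$$

and (II) is preserved.

**Step 4: a triple while $\lambda\ge1/4$.** We claim that the only possible edge joins the two exposures, that its weight lies in $(0,2.3]$, and that every $\rho$ lies in $[0.999,2.5]$.

Assume these bounds. By (7), the argument of $\psi$ lies in $[-0.0004,2.071]$, and $\psi(2.1)=2.5$. The two values of $t$ for the exposure pair lie in $[0.898,2.251]$. For a pair involving the outcome,

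$$|t|\le0.05(2.5+2.3)+0.0004<1/4.$$

This proves the claim.

Suppose that the run continues below $1/4$. It then has at least two grid values in $[1/4,3/8)$, the last of which is below $5/16$. After the first full sweep in this interval, the exposure edge has weight greater than $0.52$. Call its head $y$ and its tail $x$. This loses no generality, because exchanging the exposures and negating the outcome preserves $\Sigma^\circ$, the bound (6), and the definition of a run.

In each later sweep with $\lambda\ge1/4$, we have $\rho_y\ge\psi(0.45)=1.25$ and $\rho_x\le1.001$. Thus $t_{xy}\ge1.124>|t_{yx}|$. By (R), the edge keeps its direction and has weight at least $1.124-\lambda$. So $\varphi_{xy}>0.8$ when $\lambda$ first drops below $1/4$.

**Step 5: a triple while $\lambda<1/4$.** We maintain

$$\begin{gathered}\varphi_{yx}=\varphi_{yz}=0,\qquad 0.8\le\varphi_{xy}\le2.3,\\ 0\le\varphi_{zy}\le0.25,\qquad|\varphi_{xz}|,|\varphi_{zx}|\le0.06.\end{gathered} \tag{8}$$

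Under (7) and (8), the argument of $\psi$ for $y$ lies in $[0.719,2.083]$, so $1.4\le\rho_y\le2.5$. The values of $\rho$ at $x$, at $z$ and at mediators lie in $[0.99,1.01]$. Up to the error in (7),

$$t_{xy}=0.9\rho_y+0.05\varphi_{zy},\qquad t_{yx}=0.9\rho_x-0.05\varphi_{zx},$$

$$t_{zy}=0.05(\rho_y+\varphi_{xy}),\qquad t_{yz}=0.05\rho_z-0.9\varphi_{xz}.$$

Including that error, we obtain

$$1.25\le t_{xy}\le2.27,\qquad |t_{yx}|\le0.92,$$

$$0.109\le t_{zy}\le0.241,\qquad |t_{yz}|\le0.105.$$

Similarly $|t_{xz}|,|t_{zx}|\le0.051$. Therefore (2) and (R) preserve (8), provided that there is no directed path from $y$ to $x$ or to $z$.

A path from $y$ to $x$ is excluded by the edge $x\to y$. While $\lambda\ge1/32$, the node $y$ has no children, so there is no path from $y$ to $z$. The first grid value below $3/32$ is at least $1/32$. Its full sweep leaves the edge $z\to y$ present, because $0.109>3/32$. From then on, this edge excludes a path from $y$ to $z$, and each visit retains it. This completes the induction.

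**Step 6: conclusion.** While $\lambda\ge3/32$, there are no edges between blocks, and each triple has an exposure without children. Placing those exposures last gives an inverted topological order. After any sweep with $\lambda<3/32$, each triple contains $z\to y$, so every topological order is inverted. At the end of a sweep the in-degree is at most $\lambda^{-2}+2\le3\lambda^{-2}$. ∎

### A.3 Proof of Proposition 3

We first relate $D(G)$ to omitted regression coefficients. Let $\tau_j^2$ be the sum of $(g_i^j)^2$ over the predecessors $i$ of $j$ that are not parents of $j$ in $G$.

**Lemma 6.** *If the eigenvalues of $\Sigma$ lie in $[0.09,2]$, then $D(G)\ge0.002\sum_j\tau_j^2$.*

*Proof.* The chain rule gives

$$D(G)=\frac12\sum_j\log\frac{\mathrm{Var}(X_j\mid X_{\mathrm{pa}(j)})}{\mathrm{Var}(X_j\mid X_{V_j\setminus\{j\}})}.$$

The denominator is $1/g_j^j$. The numerator exceeds it by at least $0.09\,\tau_j^2/(g_j^j)^2$, since the omitted regression coefficients have norm $\tau_j/g^j_j$. Both $g^j_j$ and $\tau_j$ are at most $1/0.09$. So the ratio is at least $1+0.0081\tau_j^2$, and we may use $\log(1+s)\ge s/2$ for $0\le s\le1$. ∎

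**Proof of (a).** Let $j$ be a mediator, and suppose that $V_j$ contains $t\ge2$ mediators. Let $\bar U$ be their sum divided by $\sqrt t$. Then

$$\bar U=\alpha\sqrt{t/r}\,(X_x+X_y)+\zeta,$$

where $\zeta$ is standard normal and independent of the exposures. Let $v\le2$ be the variance of $\bar U$ given the members of the triple that lie in $V_j$.

The orthonormal contrasts among these mediators are standard normal and independent of $(\bar U,X_x,X_y,X_z)$. Hence the mediator block of $(\Sigma_{V_jV_j})^{-1}$ is

$$I+\frac{1/v-1}{t}\,\mathbf 1\mathbf 1^T.$$

If $z\notin V_j$, then some exposure is also outside $V_j$, and $v\ge1+0.19\,\alpha^2t/r$. If $z\in V_j$, we use $\mathrm{Cov}(\bar U,X_z)\ge4\alpha\sqrt{t/r}$ and $\mathrm{Var}(X_z)\le2$ to obtain

$$v\le\mathrm{Var}(\bar U\mid X_z)\le1+(3.8-8)\,\alpha^2t/r.$$

In both cases $|g_i^j|\ge0.09\,\alpha^2/r$ for every earlier mediator $i$. At least $\binom r2-|G|$ pairs of mediators are nonadjacent in $G$, so Lemma 6 gives (4). ∎

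**Proof of (b).** The proof finds many paths that transmit dependence, and then shows that their contributions do not cancel.

*Step 1: paths.* Divide the mediators into consecutive quarters $U_1,\dots,U_4$ of the ordering. Call a triple *early* if its outcome precedes all of $U_3$, and *late* otherwise. We distinguish two cases.

- **Red case: at least $N/2$ triples are late.** We use red paths that start at $j\in U_2$ and then alternate between late triples and $U_1$. Each such triple has an exposure outside $V_j$, because the ordering is inverted. Each such mediator lies in $V_j$. Let $\ell$ be the even member of $\{k,k+1\}$.
- **Blue case: more than $N/2$ triples are early.** We use blue paths that start at $j\in U_3$ and then alternate between early triples and $U_4$. Each such triple has its outcome in $V_j$. Each such mediator after $j$ lies outside $V_j$. Let $\ell$ be the odd member of $\{k,k+1\}$.

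The *endpoint* of a path of length $\ell$ is its last mediator in the red case, and the outcome of its last triple in the blue case. In both cases it belongs to $V_j$.

Let $Z_i$ be the set of vertices permitted at position $i$, so that $|Z_i|\ge N/4$. Put $Y_\ell=Z_\ell$. Recursively, let $Y_i$ consist of the members of $Z_i$ with at least $d/40$ neighbours of the chosen colour in $Y_{i+1}$. By (M), every $Y_i$ has at least $N/8$ elements.

Each $j\in Y_0$ therefore starts at least $(d/40-1)^\ell\ge(d/50)^\ell$ nonbacktracking walks of the required kind. By the girth assumption, the ball of radius $2\ell$ around $j$ induces a tree. So these walks are paths with distinct endpoints.

*Step 2: a linear system on $\Gamma$.* Fix $j\in Y_0$, write $V=V_j$, and let $P$ be the coordinate projection onto $V$. On vectors $(h,v,g)\in\mathbb R^p\times\mathbb R^p\times\mathbb R^V$, define $M=M_0+M_1$ by

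$$M_0=\begin{pmatrix}\Sigma^\circ&-I&0\\-I&0&P^T\\0&P&0\end{pmatrix},\qquad M_1=\begin{pmatrix}0&W&0\\W^T&0&0\\0&0&0\end{pmatrix}.$$

By (3), the equation $M(h,v,g)=(0,0,e_j)$ gives $v=\Sigma P^Tg$ and $\Sigma_{VV}g=e_j$. Its $g$-component is thus $g^j$.

Group the coordinates by vertices of $\Gamma$. Then $M_0$ is block diagonal. Its blocks are invertible and come from a fixed finite list, so $\|M_0^{-1}\|\le C$. Also $\|M_1\|\le5\varepsilon$. For any vertex set $Y$, the corresponding principal submatrices therefore satisfy

$$\|M[Y]^{-1}-M_0[Y]^{-1}\|\le C\varepsilon. \tag{9}$$

Write $[h_i],[v_i],[g_i]$ for the coordinate vectors. For adjacent vertices $b,b'$, the block $M_{bb'}$ has the rank-one form $\pm(\varepsilon/\sqrt d)\,q_bq_{b'}^T$, with the following vectors.

| Edge colour | $q$ at the mediator $u$ | $q$ at the triple $(x,y,z)$ |
|---|---|---|
| red | $[h_u]$ | $[v_x]+[v_y]$ |
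| blue | $[v_u]$ | $[h_z]$ |

Put $\Pi=P^T(\Sigma^\circ_{VV})^{-1}P$. Direct solution gives the following parts of the symmetric matrix $M_0^{-1}$:

$$\begin{aligned}(M_0^{-1})_{hh}&=\Pi,& (M_0^{-1})_{hg}&=\Pi P^T,\\ (M_0^{-1})_{vg}&=\Sigma^\circ\Pi P^T,& (M_0^{-1})_{vv}&=-\mathrm{Cov}(X^\circ\mid X^\circ_V).\end{aligned} \tag{10}$$

*Step 3: solution on the tree.* Let $Y$ be the ball of radius $2\ell$ around $j$. Let $\tilde g$ be the $g$-component of $M[Y]^{-1}[g_j]$, extended by zero. In the Neumann series around $M_0$, the terms of order at most $2\ell$ applied to $[g_j]$ agree for $M$ and $M[Y]$. Hence

$$\|g^j-\tilde g\|\le(C\varepsilon)^{2\ell}. \tag{11}$$

Root the tree $Y$ at $j$, and take a path $j=b_0,\dots,b_\ell$ from Step 1, with endpoint $w$. Let $F_i$ be the $(b_i,b_i)$ block of the inverse of $M$ restricted to the subtree rooted at $b_i$. The solution at $b_0$ is $F_0[g_j]$. The equations on each subtree show that the solution at $b_i$ is $-F_iM_{b_ib_{i-1}}$ times the solution at $b_{i-1}$. Since the path has a single colour,

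$$|\tilde g_w|=\Big(\frac{\varepsilon}{\sqrt d}\Big)^{\ell}\ \big|q_{b_0}^TF_0[g_j]\big|\ \prod_{i=1}^{\ell-1}\big|q_{b_i}^TF_iq_{b_i}\big|\ \big|[g_w]^TF_\ell\, q_{b_\ell}\big|.$$

By (9), each of the $\ell+1$ scalar factors is within $C\varepsilon$ of its value computed from $M_0^{-1}$. We evaluate these values using (10).

- At every mediator on the path, the modulus is 1.
- At a triple on a red path, it is $\mathrm{Var}(X_x^\circ+X_y^\circ\mid X_V^\circ)\ge0.09$, because an exposure lies outside $V$.
- At a triple on a blue path, it is $\Pi_{zz}\ge1$, because $z\in V$.

For small $\varepsilon_0$, every factor is therefore at least $1/12$, and

$$|\tilde g_w|\ge12^{-\ell-1}(\varepsilon/\sqrt d)^\ell.$$

*Step 4: the omitted coefficients.* We have $(d/50)^\ell\ge d^{k/2}$, so at least $(d/50)^\ell/2$ endpoints are not parents of $j$. The restriction of $\tilde g$ to these endpoints has norm at least $(c_1\varepsilon)^\ell$, for an absolute constant $c_1>0$. For small $\varepsilon_0$, the error (11) is at most half of this, uniformly in $\ell\ge1$.

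Thus $\tau_j\ge(c_1\varepsilon)^\ell/2$ for all $j\in Y_0$. Since $|Y_0|\ge p/32$ and $\ell\le k+1$, Lemma 6 completes the proof. ∎

### A.4 Proof of Theorem 4

For a fixed DAG, the unfaithful parameters form a null set (Spirtes et al., 2000). Weak coupling is an open condition. For a fixed network, Proposition 3 consists of finitely many lower bounds on continuous functions of $\Sigma$. We may therefore perturb the parameters of either network to make it faithful, while preserving weak coupling and at least half of each lower bound. We do so from now on.

Take Network I. The first assertion follows from Theorem 2 and Proposition 3(a).

For the second, consider a $\theta_n$-stationary estimate and an inverted topological order of its graph. Let $k$ precede $j$. The graph was constant during the last sweep, so it had no path from $j$ to $k$ and no edge $j\to k$.

The visit to $\{k,j\}$ either set $\varphi_{kj}=S_{\lambda_n}(t_{kj})$ or, by (R) and (2), set $\varphi_{kj}=0$ with $|t_{kj}|\le|t_{jk}|\le\lambda_n$. In both cases $|t_{kj}-\varphi_{kj}|\le\lambda_n$ at that time. Later visits changed $t_{kj}$ by at most $p\theta_n$. With $J=V_j\setminus\{j\}$, we conclude that

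$$\|\rho_j\widehat C_{Jj}-\widehat C_{JJ}\varphi_{Jj}\|_\infty\le\lambda_n+p\theta_n.$$

Section A.2 shows that $\rho_j\ge0.99$. Hence $\varphi_{Jj}/\rho_j$ differs by $o_P(1)$ from the standardized population regression coefficients, uniformly over the finitely many orderings. By Proposition 3(a), the coefficients between mediators are bounded away from zero. All pairs of mediators are therefore adjacent with probability tending to one. ∎

### A.5 Proof of Theorem 5

Take the faithful version of Network II with $p\ge d^{90}$, and put $\Delta=2d$. The perturbation can be chosen so that all edge weights have modulus at least $\varepsilon/(2\sqrt d)$.

**Lower bound.** For $p^{-1/20}\le\lambda\le1$, let $k=\lceil2\log_d(6\lambda^{-2})\rceil$. Then $3\lambda^{-2}\le d^{k/2}/2$, and

$$4k+6\le18+16\log_d(1/\lambda)\le18+0.8\log_dp\le\log_dp.$$

So Proposition 3(b) applies to every graph covered by Theorem 2. Since $2k+2\le8+8\log_d(1/\lambda)$, we obtain

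$$D(G)\ge\tfrac12\,p\,(c\varepsilon)^8\,\lambda^{8\log(1/(c\varepsilon))/\log d}.$$

Because $\varepsilon=\varepsilon_0/\log d$, the exponent is $O(\log\log d/\log d)$. It is at most $2\delta$ once $d$ is large enough.

**Upper bound.** By (5) and a union bound, $\max_{i,k}|\widehat\Sigma_{ik}-\Sigma_{ik}|\le\lambda_*$ with probability at least $1-1/p$. If $n\ge C'\log p$, then on this event every principal submatrix of $\widehat\Sigma$ of order at most $\Delta+1$ has eigenvalues at least $0.04$. In particular, a minimizer exists.

Express its columns $a_j$ in the original units of the data, so that its precision matrix is $\widehat\Theta=\sum_ja_ja_j^T$. We must have $a_j^T\widehat\Sigma a_j\le1$. Otherwise, shrinking $a_j$ would decrease the loss without increasing the penalty. Hence $\|a_j\|^2\le25$.

Each coordinate lies in the support of at most $\Delta+1$ columns, so $\|\widehat\Theta\|\le25(\Delta+1)$. The Kullback–Leibler error is

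$$K=\tfrac12\sum_i(\nu_i-1-\log\nu_i),$$

where $\nu_i\le50(\Delta+1)$ are the eigenvalues of $\Sigma^{1/2}\widehat\Theta\Sigma^{1/2}$. With $\Theta=\Sigma^{-1}$, it follows that $K\ge c_\Delta\|\widehat\Theta-\Theta\|_F^2$ for some $c_\Delta>0$ depending only on $\Delta$.

The true parameter is feasible, and its penalty is at most $\gamma\Delta p\lambda^2/4$. The matrix $\widehat\Theta-\Theta$ has at most $2p(\Delta+1)^2$ nonzero entries. Comparing the two objective values gives

$$\begin{aligned}K&\le\tfrac14\gamma\Delta p\lambda^2+\tfrac12\big|\mathrm{tr}\,(\widehat\Theta-\Theta)(\widehat\Sigma-\Sigma)\big|\\&\le\tfrac14\gamma\Delta p\lambda^2+(\Delta+1)\lambda\sqrt{pK/c_\Delta}.\end{aligned}$$

Solving this inequality yields $K\le C'p\lambda^2$. ∎
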